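# Sharp Moment Bounds for Geometrically Sampled Hard Target Updates in Linear Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-target update of Lee (2026b) can be implemented by averaging hard-target periods with geometric weights or by sampling one geometric period at each target boundary. We ask how large an error the sampling alone can create. Suppose that projected Q-value iteration contracts the weighted least-squares error, as it does in on-policy evaluation. For mean period $\bar m\ge4$, the answer is governed by the exponent
$$p_\lambda=3+\frac{2}{\sqrt{\bar m}-1}.$$
The error converges geometrically in $L^{p_\lambda}$. In an explicit norm, it ever reaches $t$ times its initial size with probability at most $t^{-p_\lambda}$. This bound is independent of the dimension, the conditioning and the discount factor, and for every $t>1$ it is the exact supremum over on-policy problems. For every $p>p_\lambda$, there is a two-feature Q-learning problem satisfying the hypothesis whose $p$th moment grows exponentially. The averaged implementation never overshoots, and no exponent above two is valid for all period distributions.

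## 1 Introduction

Many reinforcement-learning algorithms regress toward a frozen Bellman target and refresh it after a number of online steps (Mnih et al., 2015). With linear function approximation, period one gives deterministic linear Q-learning (DLQL), and an infinite period gives projected Q-value iteration (PQVI).

Lee (2026b) connects these endpoints by giving period $m$ the weight $(1-\lambda)\lambda^{m-1}$. The resulting method, $\lambda$-DLQL, has an averaged implementation, which solves a linear system, and a sampled implementation, which draws one period from these weights. The two have the same conditional mean. The sampled one is shown to converge when the family $\mathcal W_\alpha$ of all period maps has joint spectral radius (JSR) below one. That certificate treats the periods as adversarial and does not involve $\lambda$. We will see that it can fail for on-policy evaluation with two features.

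This leads to the question studied here. *What does the geometric distribution itself guarantee about the error of the sampled implementation?*

We answer it under the assumption that PQVI contracts the least-squares error. Put
$$p_\lambda:=1+\frac{2}{1-\sqrt{1-\lambda}}=3+\frac{2}{\sqrt{\bar m}-1},\qquad \bar m:=\frac1{1-\lambda}.\tag{1}$$
Theorem 5.1 shows that a norm of the error, raised to the power $\min\{p_\lambda,5\}$, is a supermartingale. Theorem 6.1 shows that $p_\lambda$ cannot be exceeded, and that the resulting maximal inequality is exact for $\bar m\ge4$. Thus mean period four guarantees five moments, mean period nine guarantees four, and three is the largest order guaranteed for every mean period.

As in Lee (2026b), the online steps use expected updates. The periods are therefore the only source of randomness.

## 2 Related Works

The closest work is Lee (2026b), which introduced the algorithm and builds on the fixed-period analysis of Lee (2026a). Fixed periods are also studied by Lee and He (2019), Fellows et al. (2023), and Wu et al. (2025). Asadi et al. (2023) obtain a Euclidean contraction for every period when the Lipschitz constant of the gradient in the target is below the strong-convexity modulus of the loss. On-policy problems need not satisfy that condition. Weissmann et al. (2026) analyze varying periods in the tabular case, and Zhang and Zhang (2026) study instability caused by the sizes and order of the steps within a period. These papers do not address the moments generated by random periods.

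Power laws from random matrix products go back to Kesten (1973). They occur in stochastic gradient descent (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021), where random step-sizes can make them heavier (Gürbüzbalaban et al., 2023). Srikant and Ying (2019) show that high stationary moments of linear stochastic approximation can be infinite. In these results the number of finite moments depends on the data and the step-size. Here we compute an exact worst-case exponent that depends only on the mean period.

Several tools are borrowed. Analyzing a geometric inner loop one coin flip at a time is familiar from variance reduction (Lei and Jordan, 2017; Kovalev et al., 2020). Lemma 5.1 is a two-point inequality in the spirit of uniform smoothness estimates (Ball et al., 1994). Proposition 6.2 uses a perturbed test function (Kushner, 1984). Appendix A replaces time dependence by transport along a line, an idea related to Howland (1974).

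## 3 Preliminaries and Linear-Approximation Setup

### 3.1 Notation and Standard Facts

We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|\cdot\|$ for the operator norm, and $e_i$ for the standard basis vectors. For $0<\lambda<1$, set
$$\tau:=1-\lambda,\qquad \sigma:=\sqrt\tau,\qquad \mu:=\frac{1+\sigma}{2}.$$

Ville's inequality states that a nonnegative supermartingale starting at one ever reaches the level $t$ with probability at most $1/t$.

We also use the Hermite–Genocchi formula for the error of linear interpolation, applied to $y\mapsto y^q$. If $U,W>0$ and $\lambda U+\tau W=1$, it gives
$$\lambda U^q+\tau W^q-1=\tfrac{q(q-1)}2\,\lambda\tau\,(W-U)^2\;\mathbb E\,Y^{q-2},\qquad Y:=\omega_1U+\omega_2W+\omega_3,\tag{2}$$
where $(\omega_1,\omega_2,\omega_3)$ is uniform on the probability simplex.

### 3.2 Discounted MDPs with Linear Function Approximation

Consider a finite Markov decision process with transition matrix $P$, expected reward $R$, and discount factor $\gamma\in(0,1)$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top$ and full column rank $k$. The sampling distribution $d$ has full support. Let $D=\operatorname{diag}(d)$, $\|Q\|_D^2=Q^\top DQ$, and $G:=\Phi^\top D\Phi$. With $V_\theta(s)=\max_a\phi(s,a)^\top\theta$, the PQVI map is
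$$\mathcal T(\theta):=G^{-1}\Phi^\top D(R+\gamma PV_\theta).$$

**Assumption 3.1.** The step-size satisfies $0<\alpha\le1/\lambda_{\max}(G)$, and there are $\theta^\star$ and $\kappa\in(0,1)$ such that
$$\|\Phi(\mathcal T(\theta)-\theta^\star)\|_D\le\kappa\,\|\Phi(\theta-\theta^\star)\|_D\qquad\text{for all }\theta.$$

We call such a problem *admissible*. Its unique projected Bellman fixed point is $\theta^\star$.

An *on-policy problem* has one action, an irreducible aperiodic chain with stationary distribution $d$, and a step-size in the above range. It is admissible with $\kappa=\gamma$, because $P$ and the $D$-orthogonal projection are nonexpansive in $\|\cdot\|_D$ (Tsitsiklis and Van Roy, 1997).

With several actions, Jensen's inequality shows that the contraction holds if
$$\gamma^2\sum_{s}(d^\top P)(s)\max_a(\phi(s,a)^\top\theta)^2<\|\Phi\theta\|_D^2\qquad\text{for all }\theta\ne0.$$
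This is a condition of the type introduced by Melo et al. (2008).

## 4 Error Recursion of Sampled $\lambda$-DLQL

Let $M,M_0,M_1,\dots$ be independent, with $\mathbb P(M=m)=\tau\lambda^{m-1}$ for $m\ge1$ and each $M_n$ distributed as $M$. At boundary $n$, the sampled method starts from $\theta=\bar\theta_n$ and performs $M_n$ steps
$$\theta\leftarrow\theta+\alpha\Phi^\top D(R+\gamma PV_{\bar\theta_n}-\Phi\theta)=\theta+\alpha G(\mathcal T(\bar\theta_n)-\theta).$$
The result is $\bar\theta_{n+1}$. Introduce
$$x=G^{1/2}(\theta-\theta^\star),\qquad F(x)=G^{1/2}(\mathcal T(\theta)-\theta^\star),\qquad B=I-\alpha G.$$
Assumption 3.1 says that $0\preceq B\prec I$ and $|F(x)|\le\kappa|x|$. The boundary errors satisfy
$$x_{n+1}=B^{M_n}x_n+(I-B^{M_n})F(x_n).\tag{3}$$

We measure them in the norm $\|x\|_*^2:=x^\top(I-\mathbb EB^M)^{-1}x$. Summing the geometric series gives
$$\|x\|_*^2=|x|^2+\tau\,x^\top B(I-B)^{-1}x=\lambda\|\Phi(\theta-\theta^\star)\|_D^2+\frac{1-\lambda}{\alpha}|\theta-\theta^\star|^2.\tag{4}$$
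Up to the factor $1/\alpha$, this is the quadratic form of the matrix $(1-\lambda)I+\lambda\alpha G$ inverted by the averaged implementation. For a deterministic $x_0\neq0$, define the *overshoot*
$$\Omega:=\sup_{n\ge0}\frac{\|x_n\|_*}{\|x_0\|_*}.$$

## 5 A Moment Certificate for Geometric Periods

A geometric period ends after each online step with probability $\tau$. The first lemma is the scalar inequality needed for one such coin flip.

**Lemma 5.1.** Let $q=\frac12\min\{p_\lambda,5\}$. Suppose that $U,W,E\ge0$ satisfy
$$\mu^2(W-U)^2\le EA,\qquad A:=\min\{U,\ \mu U+(1-\mu)W\}.$$
Then $\lambda U^q+\tau W^q\le(\lambda U+\tau W+\tau E)^q$.

*Proof.* The case $U=W$ is trivial. Otherwise $A>0$, and we may take $E=\mu^2\Delta^2/A$, where $\Delta:=W-U$. By continuity we may assume $W>0$. Scale so that $\lambda U+\tau W=1$. Then $U=1-\tau\Delta$ and $W=1+\lambda\Delta$.

By (1), $(p_\lambda-2)\lambda=4\mu^2$, so $(q-1)\lambda/2\le\mu^2$. Hence (2) gives
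$$\lambda U^q+\tau W^q\le1+q\tau E\cdot A\,\mathbb EY^{q-2}.$$
By Bernoulli's inequality, it suffices to prove
$$A\,\mathbb EY^{q-2}\le1.\tag{5}$$
When $q\ge2$, concavity gives
$$\mathbb EY^{q-2}\le1+(q-2)(\mathbb EY-1)=1+\tfrac13(q-2)(\lambda-\tau)\Delta.\tag{6}$$

*Case 1: $\Delta>0$.* Here $A=U=1-\tau\Delta\le1$. If $q\le2$, then $Y\ge U$ yields $A\,\mathbb EY^{q-2}\le U^{q-1}\le1$.

If $q>2$, then $q-2\le3\tau$. This is clear for $\sigma\ge\frac12$, and for $\sigma<\frac12$ it follows from
$$q-2=\frac{3\sigma-1}{2(1-\sigma)}\le3\sigma-1\le3\sigma^2.$$
By (6), the left side of (5) is at most $(1-\tau\Delta)(1+\tau\Delta)\le1$.

*Case 2: $\Delta<0$ and $\sigma\le\frac12$.* Now $q=p_\lambda/2\in(\frac32,\frac52]$ and $\mu/\lambda=(2q-1)/4$. Writing $W=1-s$ with $0<s<1$, we obtain
$$A=1-\Bigl(1-\frac\mu\lambda\Bigr)s=1-\frac{5-2q}{4}s\le1.$$
If $q\ge2$, then (6) and $\lambda>\tau$ prove (5).

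If $q<2$, use $Y\ge1-\omega_2s$. The function $s\mapsto\mathbb E(1-\omega_2s)^{q-2}$ is convex. It equals $1$ at $s=0$ and $2/q$ at $s=1$, since $1-\omega_2$ has density $2y$ on $[0,1]$. Therefore
$$\mathbb EY^{q-2}\le1+\frac{2-q}{q}s\le1+\frac{5-2q}4s,$$
where the last step uses $\frac32\le q\le2$. This proves (5).

*Case 3: $\Delta<0$ and $\sigma>\frac12$.* Here $q=\frac52$. Scale instead so that $U=1$ and $W=1-s$, and put $g=1-W^q$. The assertion of the lemma becomes
$$s\le\frac{1-(1-\tau g)^{1/q}}{\tau}+\frac{\mu^2s^2}{1-s+\mu s}.$$
The first term is nondecreasing in $\tau$, because its numerator is convex and vanishes at zero. The second is nondecreasing in $\mu$. The inequality therefore follows from Case 2 at $\sigma=\frac12$. ∎

We now apply this inequality at every step of a frozen-target block.

**Lemma 5.2.** Let $0\preceq B\prec I$, $|u|\le|x|$, and $p=\min\{p_\lambda,5\}$. Then
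$$\mathbb E\|B^Mx+(I-B^M)u\|_*^p\le\|x\|_*^p.$$

*Proof.* Append a coordinate in which $B$ and $x$ vanish and $u$ equals $(|x|^2-|u|^2)^{1/2}$. This preserves the right side and does not decrease the left. We may therefore assume $|u|=|x|$, and also that $B=\operatorname{diag}(b_i)$. Define
$$y_j=B^j(x-u),\qquad z_j=u+y_j,\qquad c_j=\tau z_j^\top B(I-B)^{-1}z_j,$$
$$U_j=|u|^2+c_j,\qquad W_j=|z_j|^2+c_j=\|z_j\|_*^2,\qquad E_j=y_{j-1}^\top By_{j-1}\quad(j\ge1).$$
Since $B(I-B)^{-1}(z_{j-1}-z_j)=y_j$,
$$c_{j-1}-c_j=\tau y_j^\top(y_{j-1}+u+z_j)=\tau(E_j+W_j-U_j).$$
Equivalently,
$$U_{j-1}=\lambda U_j+\tau W_j+\tau E_j.\tag{7}$$

We next verify the hypothesis of Lemma 5.1. For $b\in[0,1)$, put $h=1+\tau b/(1-b)$. Direct calculation gives
$$\frac1\mu-b-\frac1h=\frac{(1-\sigma)\bigl(1-(1+\sigma)b\bigr)^2}{(1+\sigma)(1-\lambda b)}\ge0,\tag{8}$$
so $\mu bh\le h-\mu$. For real $a,a'$, the Cauchy–Schwarz inequality then gives
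$$\mu^2b(a+a')^2\le\frac{\mu bh}{h-\mu}\bigl[\mu a^2+(h-\mu)a'^2\bigr]\le\mu a^2+(h-\mu)a'^2.$$
In each coordinate, $z_{j,i}^2-u_i^2=b_iy_{j-1,i}(u_i+z_{j,i})$. A second application of Cauchy–Schwarz shows that, for every set $J$ of coordinates,
$$\mu^2\Bigl(\sum_{i\in J}(z_{j,i}^2-u_i^2)\Bigr)^2\le E_j\Bigl[\mu|u|^2+(1-\mu)\sum_{i\in J}z_{j,i}^2+c_j\Bigr].\tag{9}$$

If $W_j\le U_j$, let $J$ contain all coordinates. The bracket is then $\mu U_j+(1-\mu)W_j$, as required.

If $W_j>U_j$, let $J=\{i:z_{j,i}^2>u_i^2\}$. The sum on the left of (9) is at least $W_j-U_j$. Each $z_{j,i}$ is a convex combination of $u_i$ and $x_i$, so $z_{j,i}^2\le x_i^2$ on $J$. Since $|x|=|u|$, the bracket is at most $U_j$, again as required.

Lemma 5.1 and (7) now give $U_{j-1}^q\ge\lambda U_j^q+\tau W_j^q$ with $q=p/2$. Iterating,
$$\|x\|_*^p=U_0^q\ge\sum_{j\ge1}\tau\lambda^{j-1}W_j^q=\mathbb E\|z_M\|_*^p.\qquad∎$$

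The strict contraction of PQVI turns this estimate into a convergence rate.

**Theorem 5.1.** Consider an admissible problem and $0<\lambda<1$. Let $p=\min\{p_\lambda,5\}$, so that $p=p_\lambda$ when $\lambda\ge\frac34$. Put
$$r:=\kappa+(1-\kappa)\left(\frac{(1-\lambda)\|B\|^p}{1-\lambda\|B\|^p}\right)^{1/p}<1.$$
Then $r^{-np}\|x_n\|_*^p$ is a supermartingale. Consequently, $\bar\theta_n\to\theta^\star$ almost surely, and
$$\mathbb E\|x_n\|_*^p\le r^{np}\|x_0\|_*^p,\qquad \mathbb P(\Omega\ge t)\le t^{-p}\quad(t>1).$$

*Proof.* Write the update from $x$ as
$$\kappa\bigl[B^Mx+(I-B^M)F(x)/\kappa\bigr]+(1-\kappa)B^Mx.$$
By Lemma 5.2, the $\|\cdot\|_*$-norm of the bracket has $L^p$ norm at most $\|x\|_*$. Also $\|B^Mx\|_*\le\|B\|^M\|x\|_*$, since $B$ commutes with the matrix in (4). Minkowski's inequality gives
$$\mathbb E[\|x_{n+1}\|_*^p\mid M_0,\dots,M_{n-1}]\le r^p\|x_n\|_*^p.$$
The remaining claims follow by iteration and Ville's inequality. ∎

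**Remark 5.1.** The averaged implementation replaces (3) by its conditional mean. By Jensen's inequality, it contracts $\|\cdot\|_*$ by the factor $r$ at every boundary. Its overshoot is therefore always one.

## 6 Sharpness of the Exponent

The constructions in this section allow independent periods with any common nondegenerate law on $\{1,2,\dots\}$. The norm is still $\|x\|_*^2=x^\top(I-\mathbb EB^M)^{-1}x$. Fix $b\in(0,1)$, and define
$$w=b^M,\qquad\bar w=\mathbb Ew,\qquad\beta=\sqrt{\frac{\bar w}{1-\bar w}},\qquad\xi=\frac{w-\bar w}{\sqrt{\bar w(1-\bar w)}},\qquad v=\mathbb E\xi^2.$$
The variable $\xi$ is bounded and centered, and $0<v<1$. We write $\xi_n$ for its value at $M=M_n$.

For the geometric law, equality in (8) suggests the choice $b=1/(1+\sigma)$. Then $\bar w=\sigma/(1+\sigma)$ and $\mathbb Ew^2=\bar w/2$, so
$$v=\frac{1-\sigma}{2},\qquad 1+\frac1v=p_\lambda.\tag{10}$$

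### 6.1 Normal Form and Realization

Let $\Gamma$ be an orthogonal projection. Take $\alpha=1$ and $G=I-b\Gamma$, so that $B=b\Gamma$. Put $H=I-\bar w\Gamma$ and $X=H^{-1/2}x$. Then $|X|=\|x\|_*$.

It is convenient to prescribe the mean update $T$ and recover $F$ from it. Given a map $T$, define
$$C(X):=\beta\Gamma(X-T(X)),\qquad F(x):=x-H^{-1/2}(X-T(X)).$$
Call $(T,\Gamma)$ *dissipative* if $|T(X)|^2+|C(X)|^2\le|X|^2$ on the domain of $T$.

**Lemma 6.1.** The pair $(T,\Gamma)$ is dissipative if and only if $|F(x)|\le|x|$ on the corresponding domain. Recursion (3) takes the form
$$X_{n+1}=T(X_n)+\xi_nC(X_n).\tag{11}$$

*Proof.* With $\delta=x-F(x)$, we have $T(X)=X-H^{1/2}\delta$ and $C(X)=\sqrt{\bar w}\,\Gamma\delta$. Hence
$$|T(X)|^2+|C(X)|^2-|X|^2=-2\langle x,\delta\rangle+|\delta|^2=|F(x)|^2-|x|^2.$$
The update (3) equals $x-H\delta+(w-\bar w)\Gamma\delta$. Multiplying by $H^{-1/2}$ gives (11). ∎

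The next lemma approximates these maps by those of finite MDPs.

**Lemma 6.2.** Fix $\alpha$ and $G$ as above.

(i) Every linear $F$ with $\|F\|\le1$ is a limit of maps of on-policy problems.

(ii) Let $F:\mathbb R^2\to\mathbb R^2$ be continuous and positively homogeneous, with $|F(x)|\le|x|$. For any $\gamma\in(0,1)$, it is a limit, uniformly on the unit circle, of positively homogeneous maps of admissible problems with discount $\gamma$.

*Proof.* Use zero rewards and features $\phi=G^{1/2}\psi$, where $\mathbb E_d\psi\psi^\top=I$. The map of such a problem is
$$x\mapsto\gamma\,\mathbb E\bigl[\psi(s,a)\max_{a'}\psi(s',a')^\top x\bigr].$$

(i) Let $O$ be orthogonal of finite order $N$. Take uniformly weighted states $(i,\pm,j)$, with $1\le i\le k$ and $j\in\mathbb Z_N$. Give them features $\psi=\pm\sqrt k\,O^{-j}e_i$ and transitions $j\mapsto j+1$. The features have mean zero and covariance $I$, and the map is $\gamma O$.

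Weighted disjoint unions of these chains give convex combinations. Every contraction is a convex combination of orthogonal matrices, and finite-order matrices are dense in the orthogonal group. Finally, resampling the next state from $d$ with probability $\varepsilon$ makes the chain irreducible and aperiodic, and multiplies the map by $1-\varepsilon$. Let $\varepsilon\downarrow0$ and $\gamma\uparrow1$.

(ii) A smooth function on the circle becomes a support function after a large constant is added, and convex bodies can be approximated by polygons. After shrinking and approximating $F$, we may thus assume that $|F(x)|\le\kappa|x|$ for some $\kappa<1$ and that $F_i=g_i^+-g_i^-$. Here each $g_i^\pm$ is a maximum of finitely many linear forms.

For each $(i,\pm)$, create a state of total weight $1/8$ with $\psi=\pm e_i$ for all actions. It moves to an auxiliary state whose action features are $8/\gamma$ times the coefficient vectors of $g_i^\pm$, repeated if necessary. All other transitions lead to an absorbing state with zero features. The resulting map is $F$.

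Give the auxiliary states such small positive weights that the contribution to $\mathbb E_d\psi\psi^\top$ so far is $\prec I$. Two further states of weight $1/8$ supply the positive definite remainder. The absorbing state receives the remaining weight. ∎

### 6.2 Divergent Moments in Q-Learning

We first use the Bellman maximum to keep the error near the direction in which the random period acts.

**Proposition 6.1.** Let $p>1+1/v$ and $\gamma\in(0,1)$. There are an admissible two-feature problem with discount $\gamma$, an initial error $x_0\neq0$, and $c>1$ such that $\mathbb E\|x_n\|_*^p\ge c^n\|x_0\|_*^p$ for all $n$.

*Proof.* Let $\Gamma=e_1e_1^\top$ and $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)^\top$. For small $\epsilon>0$, consider the closed arcs of half-width $\epsilon^2$ centered at $\epsilon$ and $2\epsilon$. For $\varphi$ in either arc, let $\varphi'$ be the center of the other.

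By the implicit function theorem, the equations
$$\varrho^2+a^2=1,\qquad a=\beta(\cos\varphi-\varrho\cos\varphi')$$
have a solution, continuous in $\varphi$, with $\varrho=1-O(\epsilon^4)$ and $|a|=\frac32\beta\epsilon^2+O(\epsilon^3)$. Set $T(\mathbf n(\varphi))=\varrho\,\mathbf n(\varphi')$, and extend $T$ homogeneously to the two cones over the arcs. Then $C(\mathbf n(\varphi))=ae_1$, so the pair is dissipative.

The successor of $\mathbf n(\varphi)$ is $X'=\varrho\,\mathbf n(\varphi')+a\xi e_1$. Its angle is $\varphi'+O(\epsilon^3)$, uniformly in $\xi$, so it lies strictly inside the other cone. Moreover,
$$|X'|^2=1+2a\varrho\,\xi\cos\varphi'+a^2(\xi^2-1).$$
Taylor expansion gives
$$\mathbb E|X'|^p=1+\frac p2a^2\bigl[(p-1)v-1+O(\epsilon^2)\bigr].$$
Fix $\epsilon$ so small that this exceeds one uniformly on both arcs.

Extend the associated $F$ to the plane by interpolating its values linearly in the angle on the rest of the unit circle. This preserves $|F(x)|\le|x|$. The invariance of the union of the cones and the moment gain both hold with uniform strict margins. They therefore survive the approximation in Lemma 6.2(ii). Start in either cone and iterate. ∎

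### 6.3 On-Policy Evaluation

For on-policy problems, $T$ must be linear. We obtain such maps by weakly damping an orthogonal operator. The definitions of $C$ and of dissipativity apply unchanged on a real Hilbert space.

**Lemma 6.3.** Let $S$ be orthogonal, $C_0=\beta\Gamma(I-S)$, and $\delta=\|C_0\|$. If $\delta$ is sufficiently small in terms of $\beta$, then
$$T:=S\bigl(I-\tfrac c2C_0^*C_0\bigr),\qquad c:=1+2\beta\delta,$$
defines a dissipative pair. It satisfies
$$C=(I+O(\delta))C_0,\qquad |TX|^2=|X|^2-(1+O(\delta))|C_0X|^2.$$

*Proof.* We have $C=(I+\frac{c\beta}2\Gamma SC_0^*)C_0$ and
$$|TX|^2=|X|^2-c|C_0X|^2+\tfrac{c^2}4|C_0^*C_0X|^2.$$
For small $\delta$, $c-c^2\delta^2/4\ge(1+c\beta\delta/2)^2$, which gives dissipativity. ∎

A planar rotation already produces divergent moments.

**Proposition 6.2.** For every $p>4/v-2$, there is a two-feature on-policy problem in which $\mathbb E\|x_n\|_*^p$ grows exponentially for every $x_0\ne0$. In particular, its family $\mathcal W_\alpha=\{B^m+(I-B^m)F:m\ge1\}$ has JSR greater than one.

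*Proof.* Apply Lemma 6.3 with $\Gamma=e_1e_1^\top$ and $S$ the rotation by $\epsilon$. For $X=\mathbf n(\varphi)$, we have $CX=(\beta\epsilon\sin\varphi+O(\epsilon^2))e_1$. The successor $X'$ has angle $\varphi+\epsilon-\beta\epsilon\xi\sin^2\varphi+O(\epsilon^2)$ and length $1+\beta\epsilon\xi\sin\varphi\cos\varphi+O(\epsilon^2)$. Expanding to second order gives
$$\mathbb E|X'|^p=1+\epsilon^2g(\varphi)+O(\epsilon^3),\qquad g(\varphi)=\tfrac p2\beta^2\sin^2\varphi\,\bigl[v-1+(p-2)v\cos^2\varphi\bigr].$$
The average of $g$ is $\bar g=\frac p{16}\beta^2[(p+2)v-4]>0$.

Choose a periodic $\chi$ with $\chi'=\bar g-g$, and put $\mathcal L(X)=|X|^p(1+\epsilon\chi(\arg X))$. Since $\xi$ is centered, uniformly on the unit circle,
$$\mathbb E\mathcal L(X')-\mathcal L(X)=\epsilon^2(g+\chi')(\varphi)+O(\epsilon^3)=\epsilon^2\bar g+O(\epsilon^3).$$
For small $\epsilon$, $\mathcal L$ is comparable to $|X|^p$, and $\mathbb E\mathcal L(X')\ge c'\mathcal L(X)$ for some $c'>1$. This property survives the approximation in Lemma 6.2(i). A JSR of at most one would exclude the resulting exponential growth. ∎

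In higher dimension, the error norm can imitate a geometric Brownian motion. This yields the exact exponent.

**Proposition 6.3.** Let $\mathcal B$ be a standard Brownian motion, and put
$$\mathcal Y_s=\exp\bigl(\sqrt v\,\mathcal B_s-\tfrac12(1+v)s\bigr).$$
For any $0<s_1<\dots<s_l$, there is a sequence of on-policy problems, with $\|x_0\|_*=1$ and deterministic times $n_1,\dots,n_l$ depending on the problem, along which
$$(\|x_{n_1}\|_*,\dots,\|x_{n_l}\|_*)\longrightarrow(\mathcal Y_{s_1},\dots,\mathcal Y_{s_l})\quad\text{in distribution}.$$

The proof is in Appendix A. We can now state the converse to Theorem 5.1.

**Theorem 6.1.** Let the periods be geometric, with $\frac34\le\lambda<1$.

(i) For every $t>1$, the supremum of $\mathbb P(\Omega\ge t)$ over on-policy problems and initial errors equals $t^{-p_\lambda}$. So does the supremum over all admissible problems.

(ii) The supremum of $\mathbb E\|x_n\|_*^p/\|x_0\|_*^p$ over on-policy problems, initial errors and $n\ge0$ equals $1$ for $0<p\le p_\lambda$ and $+\infty$ for $p>p_\lambda$.

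(iii) Fix $\gamma\in(0,1)$ and $p>0$. The sampled method converges in $L^p$ from every initial point, on every admissible problem with discount $\gamma$, if and only if $p\le p_\lambda$. Two features suffice for failure.

*Proof.* The upper bounds and the convergence follow from Theorem 5.1 and Jensen's inequality. For the converses, choose $b$ as in (10). Part (iii) is then Proposition 6.1.

The standard formula for the maximum of a Brownian motion with negative drift gives
$$\mathbb P\bigl(\sup_s\mathcal Y_s>t\bigr)=t^{-(1+v)/v}=t^{-p_\lambda}.$$
By path continuity, $\mathbb P(\max_i\mathcal Y_{s_i}>t)$ is arbitrarily close to this value for a suitable finite set of times. Proposition 6.3 and the portmanteau theorem prove (i).

By Proposition 6.3 and Fatou's lemma, the supremum in (ii) is at least
$$\mathbb E\mathcal Y_s^p=\exp\bigl(\tfrac12pvs\,(p-p_\lambda)\bigr)$$
for every $s>0$. This is unbounded when $p>p_\lambda$. The value $1$ is attained at $n=0$. ∎

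The lower bounds do not depend on an ill-conditioned norm: in these examples $|x|^2\le\|x\|_*^2\le(1+\sigma)|x|^2$. The next remark shows that the upper bounds do depend on the geometric law.

**Remark 6.1.** For any period law, coordinatewise convexity gives
$$\mathbb E\|B^Mx+(I-B^M)u\|_*^2\le\|x\|_*^2-|x|^2+|u|^2,$$
so the exponent two is always valid. No larger exponent is valid for all laws. Indeed, let $M$ be uniform on $\{1,L\}$ and take $b=1-L^{-1/2}$. As $L\to\infty$, $w$ tends in law to a fair Bernoulli variable, so $1+1/v\to2$. Propositions 6.1 and 6.3 then apply.

## 7 Conclusion

The averaged and sampled forms of $\lambda$-DLQL share a conditional mean, but their errors can behave very differently. On admissible problems the averaged error decreases monotonically. For $\bar m\ge4$, the sampled error has worst-case overshoot probability exactly $t^{-3-2/(\sqrt{\bar m}-1)}$.

Two thresholds are not determined here. For $1<\bar m<4$, our results place the worst-case exponent between $5$ and $p_\lambda$. For $\bar m\ge4$, the infimum of the orders whose moments can diverge as $n\to\infty$ in a single on-policy problem lies between $p_\lambda$ and $4p_\lambda-6$. The on-policy problems behind Theorem 6.1(i)–(ii) form a sequence in which the dimension and the discount factor vary. Step-sizes above $1/\lambda_{\max}(G)$ and sampled transitions are not covered.

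## Appendix A: Proof of Proposition 6.3

The random term in (11) changes only the length of the error when $CX$ is parallel to $TX$. We construct an orbit on which this alignment nearly holds whenever $CX$ is appreciable. The error is a wave packet traveling past a sequence of profiles that span the range of $\Gamma$.

Fix $s>s_l$ and an accuracy $0<\zeta<e^{-s}/2$.

### A.1 An Aligned Continuous Trajectory

Work in $\mathcal H=L^2(\mathbb R;\mathbb R^{K+1})$, with $K$ chosen below. For a smooth, compactly supported $f$, define
$$f_z=f(\cdot+z),\qquad g_z=-\beta f'(\cdot+z),\qquad(\mathcal R_fy)(z)=\langle g_z,y\rangle,\qquad\mathcal Q_f=\mathcal R_f^*\mathcal R_f.$$
The operator $\mathcal R_f:\mathcal H\to L^2(\mathbb R)$ is linear in $f$, and $\|\mathcal R_f\|\le\beta\|f'\|_{L^1}$ by Young's inequality. The *flow of $f$* is $\dot y=-\frac12\mathcal Q_fy$. Along it, $\frac d{dt}|y|^2=-|\mathcal R_fy|^2$. For $|f|=1$ and $y\neq0$, define the misalignment
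$$\mathcal M_f(y)=\int_{\mathbb R}\langle g_z,y\rangle^2\,\Bigl|f_z-\frac y{|y|}\Bigr|^2dz.$$
It is locally Lipschitz in $y\ne0$.

**Lemma A.1.** There are an integer $K$, smooth compactly supported unit vectors $f^1,\dots,f^K$, and durations $t_1,\dots,t_K$ with the following property. Start at $f^1$ and follow the flow of $f^i$ for time $t_i$, successively for $i=1,\dots,K$. The final squared norm is within $\zeta$ of $e^{-s}$, and the time integral of the misalignment is less than $\zeta$.

*Proof.* Choose $K$ so large that $\eta^2:=1-e^{-s/K}$ satisfies $64\eta^2<\zeta$. Put $\varrho_i=(1-\eta^2)^{(i-1)/2}$, and note that $\sum_i\varrho_i^2\eta^2\le1$.

Fix a scalar $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|=1$, and let $u(t)=e^{-t\eta^2\mathcal Q_\psi/2}\psi$. The Fourier multiplier of $\mathcal Q_\psi$ is $\beta^2\omega^2|\hat\psi(\omega)|^2$. It is positive almost everywhere, since $\hat\psi$ is analytic and nonzero. Hence $u(t)\to0$ in $L^2$. Fix $t_*$ with $|u(t_*)|\le\eta e^{-s/2}$.

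For a large parameter $\Lambda$, set
$$\psi^i=\Lambda^{-i/2}\psi(\cdot/\Lambda^i)e_i,\qquad f^{K+1}=\psi^{K+1},\qquad f^i=\eta\psi^i+\sqrt{1-\eta^2}\,f^{i+1},\qquad t_i=\Lambda^it_*.$$
All limits in this proof are taken as $\Lambda\to\infty$.

A unitary dilation that stretches space by a factor $L$ divides both the generator and the misalignment by $L$. We may therefore analyze stage $i$ in units in which $\psi^i=\psi e_i$ and the duration is $t_*$. In these units,
$$\|(f^{i+1})'\|_{L^1}=O(\Lambda^{-1/2}),\qquad |(f^{i+1})'|=O(\Lambda^{-1}).$$
Thus $\mathcal R_{f^i}\to\eta\mathcal R_{\psi e_i}$ in operator norm, and the limiting flow acts only on component $i$. By induction on $i$, the trajectory during stage $i$ is
$$y(t)=\ell_i+\varrho_i\bigl(\eta\,u(t)e_i+\sqrt{1-\eta^2}\,f^{i+1}\bigr)+o(1),\tag{12}$$
uniformly for $0\le t\le t_*$. The remainder $\ell_i$ from earlier stages lies in components $1,\dots,i-1$, and
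$$|\ell_i|^2=|u(t_*)|^2\sum_{j<i}\varrho_j^2\eta^2\le\eta^2e^{-s}\le\eta^2\varrho_i^2.$$
In particular, the final squared norm is within $\eta^2+o(1)$ of $e^{-s}$.

By (12), $|y/\varrho_i-f^{i+1}|\le3\eta+o(1)$, and hence $|y/|y|-f^{i+1}|\le6\eta+o(1)$. Also $|f^i_z-f^{i+1}|\le2\eta+O(|z|/\Lambda)$. Therefore $|f_z^i-y/|y||\le8\eta+o(1)$ for each fixed $z$. This quantity never exceeds $2$.

Finally, $\mathcal R_{f^i}y(t)$ converges in $L^2(dz\,dt)$ to $\varrho_i\eta^2\mathcal R_\psi u(t)$. The squared norm of this limit is at most $\varrho_i^2\eta^2$, by the energy identity for $u$. Dominated convergence bounds the limit superior of the total misalignment by $64\eta^2\sum_i\varrho_i^2\eta^2<\zeta$. A sufficiently large $\Lambda$ completes the proof. ∎

### A.2 A Time-Invariant Discrete System

Fix the data of Lemma A.1, with all $f^i$ supported in $[-A,A]$. Constants in this subsection may depend on these data but not on the new small parameter $\epsilon$.

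List $f^i$ a total of $\lfloor t_i/\epsilon\rfloor$ times, in the order $i=1,\dots,K$. Call the resulting list $f^{(1)},\dots,f^{(J)}$, so that $J=O(1/\epsilon)$. Define
$$y^0=f^1,\qquad y^j=\bigl(I-\tfrac\epsilon2\mathcal Q_{f^{(j)}}\bigr)y^{j-1}.$$
As $\epsilon\to0$, this Euler scheme converges uniformly to the trajectory of Lemma A.1. The norms $|y^j|$ are thus bounded above and away from zero. Each $\mathcal Q_{f^{(j)}}$ is convolution with a smooth kernel supported in $[-2A,2A]$. Consequently $\|y^j\|_{L^1}=O(1)$, and all supports lie in $[-(2J+1)A,(2J+1)A]$.

Choose a multiple $L$ of $\epsilon$ with $L\ge(2J+2)A+2$. Write $S_zy=y(\cdot-z)$, and let $\Gamma$ project onto the span of the orthonormal profiles $S_{(2j-1)L}f^{(j)}$, $1\le j\le J$. Their supports are separated, so $C_0=\beta\Gamma(I-S_\epsilon)$ has norm $O(\epsilon)$. Let $T$ and $C$ be given by Lemma 6.3 with $S=S_\epsilon$.

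We define an approximate orbit for $0\le n\le N:=2JL/\epsilon$. Write $n\epsilon=(2j-1)L+z$ with $-L\le z\le L$. With $f_z$ and $g_z$ referring to $f=f^{(j)}$, set
$$\tilde y_n=y^{j-1}-\frac\epsilon2\int_{-\infty}^z\langle g_{z'},y^{j-1}\rangle g_{z'}\,dz',\qquad y_n=S_{n\epsilon}\tilde y_n.$$
This gives $\tilde y_n=y^{j-1}$ at $z=-L$ and $\tilde y_n=y^j$ at $z=L$, so the definition is consistent. Also $\tilde y_n=y^{j-1}+O(\epsilon)$ in $\mathcal H$. For $n<N$ we use the representation with $z<L$.

Only the $j$th profile interacts with $y_n$. Put $g_z^\epsilon=\beta(f_z-f_{z+\epsilon})/\epsilon$ and $o_n=\epsilon\langle g_z^\epsilon,\tilde y_n\rangle$. Then
$$S_{-n\epsilon}C_0y_n=o_nf_z,\qquad S_{-(n+1)\epsilon}Ty_n=\tilde y_n-\tfrac c2\epsilon\,o_ng_z^\epsilon.\tag{13}$$

Let $m_n$ be the $L^1$ norm of $y^{j-1}$ on the interval of radius $3A+1$ centered at $-z$. Then $m_n=O(1)$. For each $j$, these numbers sum to $O(1/\epsilon)$, so $\sum_{n<N}m_n=O(\epsilon^{-2})$. Since $g_z^\epsilon-g_z=O(\epsilon)$ uniformly, and $\langle g_z^\epsilon,g_{z'}\rangle=0$ for $|z-z'|>2A+\epsilon$, we obtain
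$$o_n=\epsilon\langle g_z,y^{j-1}\rangle+O(\epsilon^2m_n),\qquad\tilde y_{n+1}-\tilde y_n=-\tfrac{\epsilon^2}2\langle g_z,y^{j-1}\rangle g_z+O(\epsilon^3m_n).\tag{14}$$

Define
$$a_n=\frac{o_n}{|y_{n+1}|},\qquad r_n=Ty_n-y_{n+1},\qquad r_n'=Cy_n-a_ny_{n+1}.$$
Equations (13) and (14) give $|r_n|=O(\epsilon^3m_n)$. Together with $C=(I+O(\epsilon))C_0$, they also give
$$|r_n'|=|o_n|\Bigl(\Bigl|f_z-\frac{y^{j-1}}{|y^{j-1}|}\Bigr|+O(\epsilon)\Bigr),$$
and hence
$$|r'_n|^2=\epsilon\int_z^{z+\epsilon}\langle g_{z'},y^{j-1}\rangle^2\Bigl|f_{z'}-\frac{y^{j-1}}{|y^{j-1}|}\Bigr|^2dz'+O(\epsilon^3m_n).$$
Thus $\sum_n|r_n'|^2=\sum_j\epsilon\mathcal M_{f^{(j)}}(y^{j-1})+O(\epsilon)$, which tends to the misalignment integral in Lemma A.1.

Lemma 6.3 further gives
$$\frac{|y_n|^2}{|y_{n+1}|^2}=1+(1+O(\epsilon))a_n^2+O(|r_n|).$$
Take logarithms and sum, using $a_n=O(\epsilon)$, $\sum_n|r_n|=O(\epsilon)$, and the boundedness of $\log|y_n|$. For sufficiently small $\epsilon$, we conclude that
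$$\sum_n|r_n|\le\zeta,\qquad\sum_n|r_n'|^2\le\zeta,\qquad\max_n|a_n|\le\zeta,\tag{15}$$
$$\max_{n\le N}\Bigl|\log|y_n|^2+\sum_{i<n}a_i^2\Bigr|\le\zeta,\qquad\bigl||y_N|^2-e^{-s}\bigr|\le2\zeta.\tag{16}$$

### A.3 The Random Orbit

Run (11) from $X_0=y_0$, and put $Z_n=\prod_{i<n}(1+a_i\xi_i)$. By (16), $\mathbb EZ_n^2\le\exp(v\sum_ia_i^2)\le c_s^2$, where $c_s$ depends only on $s$. The difference $\Delta_n=X_n-Z_ny_n$ satisfies $\Delta_0=0$ and
$$\Delta_{n+1}=(T+\xi_nC)\Delta_n+Z_nr_n+\xi_nZ_nr_n'.$$
Write $\Delta_n=\Delta_n'+\Delta_n''$ as the sum of the responses to the two forcing terms.

By dissipativity, independence and $v<1$, the homogeneous update is nonexpansive in mean square. Hence (15) gives $(\mathbb E|\Delta_n'|^2)^{1/2}\le c_s\zeta$. For the second response, the inequality $v|a+a'|^2\le|a|^2+\frac v{1-v}|a'|^2$ and dissipativity give
$$\mathbb E|\Delta_{n+1}''|^2=\mathbb E|T\Delta_n''|^2+v\,\mathbb E|C\Delta_n''+Z_nr_n'|^2\le\mathbb E|\Delta_n''|^2+\frac{v\,c_s^2}{1-v}|r_n'|^2.$$
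It follows that $\max_{n\le N}\mathbb E|\Delta_n|^2\to0$ as $\zeta\to0$.

Let $n_j$ be the first $n$ with $\sum_{i<n}a_i^2\ge s_j$. It exists for small $\zeta$, since $s>s_l$. By (15) and (16), these sums tend to $s_j$, and $|y_{n_j}|\to e^{-s_j/2}$. Since $\xi$ is bounded,
$$\log Z_n=\sum_{i<n}a_i\xi_i-\frac12\sum_{i<n}a_i^2\xi_i^2+O(\zeta).$$
Apply the Lindeberg central limit theorem to the independent increments of the first sum, and Chebyshev's inequality to the second. This shows that $(|X_{n_j}|)_{j\le l}$ converges in distribution to $(\mathcal Y_{s_j})_{j\le l}$.

It remains to pass to finite MDPs. Let $\mathcal E$ be the finite-dimensional span of the range of $\Gamma$ and of all products of at most $N$ factors from $\{T,C\}$ applied to $X_0$. Compress $T$ orthogonally to $\mathcal E$. This leaves $C$ unchanged on $\mathcal E$, preserves dissipativity, and does not alter $X_0,\dots,X_N$.

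By Lemmas 6.1 and 6.2(i), the compressed system is a limit of on-policy problems. Their trajectories up to time $N$ converge to its trajectory uniformly over the periods, because $\xi$ is bounded. For each $\zeta$, choose one whose trajectory is within $\zeta$. This proves Proposition 6.3. ∎
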